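# Whittle Index for Crawling Ephemeral Content with I.I.D. Traffic: Exact Formula and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A crawler collects content whose value shrinks by a factor $\alpha$ in every period. Avrachenkov and Borkar found the Whittle index $\gamma^0$ of this problem in closed form when the value published in each period is replaced by its mean. We let the published values be observed, nonnegative i.i.d. random variables with an arbitrary law of finite mean. We express the Whittle index $\gamma$ as an explicit, geometrically convergent series, for both average and discounted reward. The functions $\gamma$ and $\gamma^0$ coincide only for deterministic traffic. Our main result is that, for average reward,
$$\frac{\gamma^0}{1+\alpha}\le\gamma\le\frac{\gamma^0}{1-\alpha}$$
in every state and for every such law. Neither constant can be improved for any $\alpha$. In states at or above the mean level of an uncrawled source, we also determine exactly which values the average reward index can take.

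**Key-words:** Whittle Index, Crawler, Ephemeral Content, Distribution-Free Bounds

## 1 Introduction

A news item or a social network post is useful to a search engine only if it is fetched while people still want to read it. A crawler with a limited budget must therefore keep deciding which sources to visit first.

Lefortier et al. [8] optimized fixed crawling frequencies for such content. Avrachenkov and Borkar [2] made the problem dynamic by casting it as a restless bandit. Their main theorem gives the average reward Whittle index $\gamma^0$ in closed form when the state of a source evolves deterministically. Niño-Mora derived the discounted index of the same deterministic model [9, §12.1], and recently recovered $\gamma^0$ from a general verification theorem [10]. A learning scheme for the index policy is given in [3].

Real traffic is random. Section 7 of the report [2] asserts that the index is unchanged when the random state is observed. That argument treats the time between crawls as a constant, whereas it is the first passage time of a random sequence, and the assertion is incorrect. Since a crawl restarts the source, threshold policies and indexability are to be expected from the literature on restart models [1, 4, 7]. To our knowledge, that literature does not say how far the true index can be from $\gamma^0$.

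We answer this question for nonnegative i.i.d. traffic, assuming only a finite mean.

- Theorem 1 gives the index as an explicit series, for average and discounted reward. The formula of [2] is the special case of constant traffic.
- Theorem 2 shows that, for average reward, $|\gamma^0-\gamma|\le\alpha\gamma$, and that this is sharp on both sides for every $\alpha$. In particular, the true index is never less than half of the closed form. The theorem also gives the exact range of the index in states at or above the mean level of an uncrawled source.

Most of the work lies in the lower bound on $\gamma$, which solves an extremal problem over all laws with a given mean. We use two standard ideas. As in optimal stopping, the slope of the value function is a first passage transform; see [5, 11] for such transforms of autoregressive sequences. As in energy estimates, we test the equation for this slope against a weighted copy of its solution.

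The index itself is due to Whittle [13]. Under a constraint imposed in every period, the index policy is a heuristic, asymptotically optimal under additional conditions [12]. Our results concern the index and do not claim optimality under that constraint.

## 2 Model

There are $N$ sources, and decisions are made at multiples of a period $T$. Content at source $i$ loses value at rate $\mu_i>0$. Put $\alpha_i=e^{-\mu_iT}\in(0,1)$.

Let $U_i(t)\ge0$ be the value, at epoch $t$, of the content published at source $i$ since the previous epoch. These variables are i.i.d. in $t$ and independent across sources, with mean $u_i\in(0,\infty)$.

The crawler observes the total value $X_i(t)$ of the uncollected content and chooses $v_i(t)\in\{0,1\}$, where $1$ means a crawl. It earns $v_i(t)X_i(t)$, and
$$X_i(t+1)=\alpha_i(1-v_i(t))X_i(t)+U_i(t+1).$$
A crawl of source $i$ uses $C_i>0$ units of effort. The goal is to maximize the long run average reward with an average effort of at most $M$ per period.

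The mean state of a source that is never crawled tends to
$$u_i^*:=\frac{u_i}{1-\alpha_i}.$$

The deterministic model of [2] is the case $U_i(t)\equiv u_i$. In the stochastic model of [2], $U_i(t)$ is the sum of the decayed utilities of items arriving in a Poisson stream of rate $\Lambda_i$.

## 3 Whittle index

A Lagrange multiplier $\lambda$ for the budget separates the sources, so we drop the subscript $i$. In the single-source problem, a crawl in state $z$ earns $z$, and passivity earns the subsidy $C\lambda$.

We treat both criteria together: $\delta\in(0,1)$ is a discount factor, and $\delta=1$ stands for average reward. The dynamic programming equation on $[0,\infty)$ is
$$V(z)+\beta=\max\big(C\lambda+\delta EV(\alpha z+U),\ z+\delta EV(U)\big),\qquad V(0)=0. \tag{1}$$
The advantage of crawling in state $z$ is
$$\Delta_\lambda(z):=z-C\lambda-\delta E[V(\alpha z+U)-V(U)].$$

The source is *indexable* with *Whittle index* $\gamma$ if $\Delta_\lambda(z)$ has the sign of $\gamma(z)-\lambda$ for all $z$ and $\lambda$. The passive set is then $\{z:\gamma(z)\le\lambda\}$, which grows with $\lambda$. The index policy gives priority to the sources with the largest current indices.

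## 4 Dynamic programming equation

**Lemma 1** For every $\lambda\in\mathbb R$ and $\delta\in(0,1]$:

(1) Equation (1) has a solution $(V,\beta)$ with $V$ Lipschitz.

(2) Every Lipschitz solution has Lipschitz constant at most $1$.

(3) For every such solution, it is optimal to choose a maximizing action in (1) at each epoch.

**Proof:** Under any control, $EX(t)\le X(0)+u^*$. Let $\delta<1$. The finite horizon value functions are $1$-Lipschitz by induction, and the bound on $EX(t)$ shows that they converge. Their limit $V_\delta$ is $1$-Lipschitz and satisfies the discounted optimality equation. Thus $V=V_\delta-V_\delta(0)$ and $\beta=(1-\delta)V_\delta(0)$ solve (1), and $|\beta|\le u^*+C|\lambda|$. By the Arzelà–Ascoli theorem, these pairs converge locally uniformly along a sequence $\delta\uparrow1$. By dominated convergence, the limit solves (1) with $\delta=1$.

If a solution has least Lipschitz constant $K$, then (1) gives $K\le\max(\alpha K,1)$. Hence $K\le1$.

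Finally, under any control, (1) gives
$$EV(X(t))+\beta\ \ge\ E[v(t)X(t)+C\lambda(1-v(t))]+\delta EV(X(t+1)),$$
with equality for maximizing actions. Multiply by $\delta^t$ and sum over $t$, dividing by the horizon if $\delta=1$. Since $EV(X(t))$ is bounded, the third claim follows. $\Box$

From now on $V$ is any Lipschitz solution of (1).

## 5 Properties of the value function

**Lemma 2** If $\lambda<0$, then $\Delta_\lambda>0$ everywhere. If $\lambda\ge0$, there is a unique threshold $x\ge0$ such that $\Delta_\lambda(z)$ has the sign of $z-x$.

**Proof:** By Lemma 1(2), $\Delta_\lambda$ is continuous and increases with slope at least $1-\alpha\delta$. Also, $\Delta_\lambda(0)=-C\lambda$. $\Box$

Let $Y_0=0$ and $Y_{t+1}=\alpha Y_t+U(t+1)$. An uncrawled source started from $z$ is in state $\alpha^tz+Y_t$ at time $t$. Define
$$\tau_x(z):=\inf\{t\ge0:\alpha^tz+Y_t\ge x\},\qquad \phi_x(z):=E\big[(\alpha\delta)^{\tau_x(z)}\big],$$
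with $(\alpha\delta)^\infty=0$. The function $\phi_x$ is nondecreasing and equals $1$ on $[x,\infty)$. Conditioning on the first step gives
$$\phi_x(z)=\alpha\delta\,E\phi_x(\alpha z+U),\qquad 0\le z<x. \tag{2}$$

**Lemma 3** Let $\lambda\ge0$ and let $x$ be its threshold. Then $V(z)=\int_0^z\phi_x$ and $C\lambda=\int_0^x(1-\phi_x)$.

**Proof:** Passivity is optimal at $0$, so $\beta=C\lambda+\delta EV(U)$. Therefore $V$ has slope $1$ on $[x,\infty)$ and
$$V(z)=\delta E[V(\alpha z+U)-V(U)],\qquad 0\le z\le x. \tag{3}$$
Integrating (2) shows that $z\mapsto\int_0^z\phi_x$ has the same two properties. The difference of the two functions is constant on $[x,\infty)$ and satisfies (3). Its least Lipschitz constant $K$ thus obeys $K\le\alpha\delta K$, so $K=0$. As the difference vanishes at $0$, it is identically zero. Finally, $\Delta_\lambda(x)=0$ and (3) give $C\lambda=x-V(x)$. $\Box$

## 6 Derivation of Whittle index

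**Theorem 1** Let the traffic be nonnegative and i.i.d. with finite mean, and let $\delta\in(0,1]$. The source is indexable, with Whittle index
$$\gamma(x)=\frac1C\int_0^x(1-\phi_x)=\frac{1-\alpha\delta}{C}\sum_{t=0}^\infty\delta^t\,E\Big[\min_{0\le s\le t}\alpha^{t-s}(x-Y_s)^+\Big]. \tag{4}$$

**Remark:** The series involves only the uncontrolled traffic. Its $t$-th minimum is at most $\alpha^tx$, so keeping $n$ terms causes an error of at most $(\alpha\delta)^nx/C$, whatever the law.

**Proof:** We have $1-\phi_x(z)=(1-\alpha\delta)\sum_t(\alpha\delta)^tP(\tau_x(z)>t)$. Moreover, $\tau_x(z)>t$ exactly when $z<\min_{s\le t}\alpha^{-s}(x-Y_s)$. Integrating over $z\in[0,x]$ shows that the two expressions in (4) agree.

Every term of the series is nondecreasing in $x$, and the first is strictly increasing. So $\gamma$ is nonnegative and strictly increasing. If $\lambda\ge0$, its threshold $x$ satisfies $\gamma(x)=\lambda$ by Lemma 3. By Lemma 2, $\Delta_\lambda(z)$ has the sign of $z-x$, which is the sign of $\gamma(z)-\lambda$. If $\lambda<0$, both quantities are positive. $\Box$

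Let $\gamma^0$ be the index for the constant traffic $U\equiv u$, and put $y_t:=EY_t=(1-\alpha^t)u^*$. The sequence $\alpha^{-s}(x-y_s)=u^*+\alpha^{-s}(x-u^*)$ is monotone in $s$, so (4) becomes
$$C\gamma^0(x)=\begin{cases}(1-\alpha\delta)\sum_{t\ge0}\delta^t(x-y_t)^+,&x\le u^*,\\[2pt] x,&x\ge u^*.\end{cases} \tag{5}$$
For $\delta=1$ and $0<x<u^*$, let $\eta=\min\{t:y_t\ge x\}$. Then
$$C\gamma^0(x)=\eta\big((1-\alpha)x-u\big)+y_\eta, \tag{6}$$
which is Theorem 1 of [2].

**Corollary 1** We have $\gamma(u)\ge\gamma^0(u)$, with equality if and only if $U=u$ almost surely.

**Proof:** At $x=u$, the term $t=0$ of (4) equals $\gamma^0(u)$. The term $t=1$ is positive unless $U\ge u$ almost surely, which forces $U=u$ almost surely. $\Box$

In particular, $\gamma\ne\gamma^0$ for every source with Poisson traffic.

## 7 An energy inequality

Throughout this section $\delta=C=1$, the threshold is $x=1$, and $U\le1$. Section 8 reduces the general average reward case to this one. Integrals without limits are over $[0,1)$. Write $\phi=\phi_1$, $V(z)=\int_0^z\phi$, and
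$$\varepsilon=1-\alpha,\qquad r=u^*=u/\varepsilon,\qquad d=r-1,$$
$$m=\int\phi=1-\gamma(1),\qquad b=\int\phi^2,\qquad h=\phi(1-),\qquad g=EV(U).$$
We seek upper bounds on $m$. Note that $m^2\le b$ and $m\le h\le\alpha$. Integrating (2) gives
$$V(z)+g=EV(\alpha z+U),\qquad 0\le z\le1. \tag{7}$$

For a bounded measurable $f$ on $[0,1)$ with a left limit at $1$, put $\hat f(z)=f(z/\alpha)$ on $[0,\alpha)$ and $\hat f(z)=f(1-)$ on $[\alpha,1)$. By (2) and the monotonicity of $\phi$,
$$\alpha E\phi(z+U)\ge\hat\phi(z),\qquad 0\le z<1. \tag{8}$$

We first record what follows from convexity of $V$.

**Lemma 4** We have $u-g\ge\varepsilon h/\alpha$. If $r>1$ and $G:=g/\varepsilon$, then
$$b\le\frac{G^2}{rd},\qquad b\le 2Gh-\frac{G^2}{r}-dh^2\le\frac{\alpha^2r^2}{(1+\alpha r)^2-\alpha^2r}. \tag{9}$$

**Proof:** By (7) at $z=1$,
$$\int_\alpha^1E\phi(z+U)\,dz=EV(1+U)-EV(\alpha+U)=u-g.$$
By (8), the integrand lies in $[h/\alpha,1]$. Hence $\varepsilon h/\alpha\le u-g\le\varepsilon$.

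Now let $r>1$. Then $g\ge u-\varepsilon>0$. Also $g\le hu$, because $U\le1$. Thus $0<G\le rh$. Since $\phi(z)$ is a subgradient of $V$ at $z$, equation (7) gives $g\ge\phi(z)(u-\varepsilon z)$. Therefore
$$\phi(z)\le\min\Big(\frac G{r-z},\,h\Big),\qquad 0\le z<1,$$
and $G\ge dh$. Integrating $G^2/(r-z)^2$ gives the first bound in (9). The two terms of the minimum are equal at $z=r-G/h\in[0,1]$, and integrating the squared minimum gives the second bound.

For the last bound put $t=rh-G$, so that $2Gh-G^2/r-dh^2=h^2-t^2/r$. Since $h+\alpha G=(1+\alpha r)h-\alpha t$,
$$(h+\alpha G)^2-\big((1+\alpha r)^2-\alpha^2r\big)\Big(h^2-\frac{t^2}r\Big)=\frac{\big((1+\alpha r)t-\alpha rh\big)^2}{r}\ge0.$$
The first claim of the lemma says that $h+\alpha G\le\alpha r$, which finishes the proof. $\Box$

These bounds are not sharp near $r=1$. To do better, define the linear functionals
$$\ell_y(f)=\int_{1-y}^1(1-z)\hat f(z)\,dz\quad(0\le y\le1),\qquad D(f)=\ell_1(f)-\int(1-z)f,$$
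$$J_w(f)=\frac{2-\alpha}{\alpha}\,\ell_1(f)-\int(1+w-z)f.$$

**Lemma 5** Let $0<w\le\varepsilon$ and $\theta=\varepsilon/(\alpha w)-1$.

(1) $J_w(f)\ge0$ whenever $f\ge0$, and $J_w(1)=\theta w$.

(2) If $f\ge0$ is bounded and nondecreasing, then for $0\le y\le1$,
$$\theta\,\ell_y(f)+\frac{2y}{1+y}D(f)\ \le\ y\Big(\frac{J_w(f)}w-\frac\theta2\int f\Big).$$

**Proof:** A change of variable gives $\ell_1(f)=\alpha\int(1-\alpha z)f+\frac{\varepsilon^2}2f(1-)$. Hence
$$J_w(f)=\int(\varepsilon-w+\varepsilon^2z)f+\frac{(2-\alpha)\varepsilon^2}{2\alpha}f(1-),$$
which is nonnegative for $f\ge0$. Since $\ell_1(1)=1/2$, we get $J_w(1)=\varepsilon/\alpha-w=\theta w$.

For (2), assume $y>0$, the case $y=0$ being trivial. By decomposing $f$ into its level sets, it suffices to treat the indicator of an interval with endpoints $c$ and $1$, where $0\le c<1$. Put $k=1-\alpha c$ and $y'=\min(y,k)$. Then $\int f=1-c=k-\varepsilon c$, and direct computation gives
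$$\ell_y(f)=\frac{y'^2}2,\qquad D(f)=\frac{k^2-(1-c)^2}2\le\varepsilon ck,$$
$$\frac{2J_w(f)}w-\theta\int f=\theta k+\varepsilon c+(1+\theta)\varepsilon ck\ \ge\ \theta k+\varepsilon c(1+k).$$
It is therefore enough to show that
$$\theta(k-y')+\varepsilon c(1+k)-\frac{4\varepsilon ck}{1+y'}\ge0.$$
As $\theta\ge\varepsilon/\alpha$ and $\alpha c=1-k$, this follows from
$$k-y'+1-k^2-\frac{4k(1-k)}{1+y'}\ge0,\qquad 0\le y'\le k.$$
The left side is concave in $y'$. It equals $1-3k+3k^2>0$ at $y'=0$, and $(1-k)^3/(1+k)\ge0$ at $y'=k$. $\Box$

The next lemma is the key step.

**Lemma 6** If $r\le1$, then $m\le\dfrac{\alpha r}{1+\alpha r}$. If $r>1$, then $m\le\dfrac{\alpha}{1+\alpha}+\alpha d$.

**Proof:** Put $w=\min(u,\varepsilon)$, take $\theta$ as in Lemma 5, and let $a=1/(2+\theta)$. Thus $1-2a=\theta a$. Extend $\hat\phi$ by $0$ to $z<0$, and abbreviate $\ell_y=\ell_y(\phi)$ and $D=D(\phi)$.

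Fix $\kappa\ge0$. For $y\in[0,1]$, let $s=2a/(1+y)$ and $p=ys$, so that $p+s=2a$. Consider the nonnegative quantity
$$\mathcal E(y)=\int_{-y}^{1-y}(1-z)\Big(\phi(z+y)-\hat\phi(z)-p-\frac{\kappa\,1_{\{z<0\}}}{1-z}\Big)^2dz+\int_{1-y}^1(1-z)\big(\hat\phi(z)-s\big)^2dz.$$
We expand it into four groups of terms.

(a) The terms quadratic in $\phi$ add up to
$$\int(1+y-z)\phi^2+\ell_1(\phi^2)-2\int(1-z)\hat\phi(z)\phi(z+y)\,dz+2\ell_y.$$
Here we used $\phi(z+y)=1$ for $z\ge1-y$. For $y=U$, the expectation is at most $-J_u(\phi^2)+2E\ell_U$, by (8).

(b) The terms linear in $\phi$ and free of $\kappa$ add up to
$$-2p(ym+\ell_y-D)-2s\ell_y=-2mpy-4a\ell_y+2pD.$$

(c) The terms free of both $\phi$ and $\kappa$ add up to
$$p^2\big(\tfrac12+y\big)+\tfrac12s^2y^2=2apy.$$

(d) The terms containing $\kappa$ add up to
$$-2\kappa\big(V(y)-py\big)+\kappa^2\ln(1+y)\ \le\ -2\kappa\big(V(y)-py\big)+\kappa^2y.$$

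Set $y=U$, so that $p=2aU/(1+U)$. From $E\mathcal E(U)\ge0$ we obtain
$$J_u(\phi^2)+2\kappa g-\kappa^2u+2(m-a-\kappa)E[pU]\ \le\ 2aE\Big[\theta\ell_U+\frac{2U}{1+U}D\Big].$$

Let $a'=au/w$. By Lemma 5(2), the right side is at most $2a'J_w(\phi)-au\theta m$. Lemma 5(1), applied to $(\phi-a')^2$, gives $2a'J_w(\phi)\le J_w(\phi^2)+au\theta a'$. Since $J_w(\phi^2)-J_u(\phi^2)=(u-w)b$, we arrive at
$$2\kappa g-\kappa^2u+2(m-a-\kappa)E[pU]+au\theta(m-a')\ \le\ (u-w)b. \tag{10}$$

If $r\le1$, then $w=u$ and $a'=a=\alpha r/(1+\alpha r)$. Taking $\kappa=0$ in (10) gives $m\le a$.

If $r>1$, then $a=\alpha/(1+\alpha)$, $a'=a+ad$ and $u-w=\varepsilon d$. Suppose that $m>a+\alpha d$, and take $\kappa=dh\le\alpha d$. Then $m>a+\kappa$ and $m>a'$. Dividing (10) by $\varepsilon d$ gives
$$2Gh-rdh^2<b.$$
Together with the second bound in (9), this yields $G^2/r<d^2h^2$. The first bound in (9) now gives $m^2\le b<dh^2\le\alpha^2d$. This contradicts $m>\alpha(\frac12+d)\ge\alpha\sqrt{2d}$. $\Box$

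## 8 Comparison with the deterministic index

We can now prove the main result.

**Theorem 2** Consider the average reward criterion, with $\alpha\in(0,1)$ and $u>0$ fixed.

(1) For nonnegative i.i.d. traffic of any law with mean $u$, and every $x\ge0$,
$$\frac{\gamma^0(x)}{1+\alpha}\ \le\ \gamma(x)\ \le\ \frac{\gamma^0(x)}{1-\alpha}.$$
Neither constant can be improved.

(2) Fix $x\ge u^*$. As the law ranges over all laws on $[0,\infty)$ with mean $u$, the set of values of $C\gamma(x)$ is exactly
$$\Big[\frac{x^2}{x+\alpha u^*},\ x\Big].$$

**Remark:** The means alone can thus certify a priority. If $\gamma_i^0(x_i)/(1+\alpha_i)>\gamma_j^0(x_j)/(1-\alpha_j)$, the index policy ranks source $i$ above source $j$, whatever their traffic laws.

**Proof:** We may take $C=1$ and $x>0$.

*Upper bound.* By (4), both $\gamma(x)$ and $\gamma^0(x)$ lie in $[(1-\alpha)x,\,x]$. Hence $\gamma(x)\le x\le\gamma^0(x)/(1-\alpha)$.

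*Reduction for the lower bounds.* Formula (4) is homogeneous of degree one in $(x,U)$, so we may take $x=1$. Replacing $U$ by $\min(U,1)$ leaves $\gamma(1)$ unchanged, because the $t$-th minimum in (4) vanishes once one of $U(1),\dots,U(t)$ is at least $1$. This replacement can only decrease $u$. Both claimed lower bounds are nonincreasing in $u$; for $\gamma^0$ this is seen from (4). So we may assume $U\le1$ and use the notation of Section 7. Write $\gamma=\gamma(1)=1-m$ and $\gamma^0=\gamma^0(1)$.

If $r\le1$, Lemma 6 gives $\gamma\ge1/(1+\alpha r)$. This is the lower bound in (2). Since $\gamma^0=1$, it also gives the lower bound in (1).

Now let $r>1$, and suppose for contradiction that
$$(1+\alpha)\gamma<\gamma^0. \tag{11}$$
By (6), $\gamma^0=y_\eta-\eta\varepsilon d$, where $y_{\eta-1}<1\le y_\eta$.

*Case $\eta\varepsilon\le1$.* For $t<\eta$, equation (7) and Jensen's inequality give $V(y_{t+1})\le V(y_t)+g$. Hence $y_\eta-\gamma=V(y_\eta)\le\eta g$. Using Lemma 4 and $m\le h\le\alpha$, we get
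$$\gamma^0-\gamma\ \le\ \eta(g-u+\varepsilon)\ \le\ \eta\varepsilon\Big(1-\frac m\alpha\Big)\ \le\ 1-\frac m\alpha=\frac{\gamma-\varepsilon}\alpha.$$
By (11), $(1+\alpha)\gamma<1$, which is equivalent to $(\gamma-\varepsilon)/\alpha<\alpha\gamma$. Thus $\gamma^0<(1+\alpha)\gamma$, contrary to (11).

*Case $\eta\varepsilon>1$.* Put
$$q=\alpha^{\eta-1},\qquad \rho=(\eta-1)\varepsilon/\alpha>1.$$
The inequalities $y_{\eta-1}<1\le y_\eta$ say that $\alpha q\le d/r<q$. Consequently
$$1-\gamma^0=\alpha qr+(\eta\varepsilon-1)d\ \ge\ (\alpha+\eta\varepsilon-1)d=\alpha\rho d.$$
So (11) implies
$$m>\frac\alpha{1+\alpha}(1+\rho d). \tag{12}$$
Comparing with Lemma 6, we find $\rho<1+\alpha<2$. Define
$$S=(\rho-1)\alpha q,\qquad R=\frac\alpha4\big(1-(2+\alpha)q\big)^+\le\frac14.$$
Since $d/r\ge\alpha q$, we have $1+\rho d\ge r(1+S)$. Since $d\ge\alpha q$ and $(1+\alpha)^2\ge4\alpha$, we also have
$$(1+\alpha r)^2-\alpha^2r=(1+\alpha)^2-\alpha^2+\alpha d(2+\alpha r)\ \ge\ (1+\alpha)^2(1-R).$$
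Combining these with (12), $m^2\le b$ and the last bound in (9) gives
$$(1+S)^2(1-R)<1. \tag{13}$$

On the other hand, $\ln(1/\alpha)\le\varepsilon/\sqrt\alpha$, so
$$\alpha^{-\alpha/\varepsilon}\le e^{\sqrt\alpha}\le1+\sqrt\alpha+\alpha\le2+\alpha.$$
By convexity in $\rho\in[1,2]$,
$$\frac1q=\big(\alpha^{-\alpha/\varepsilon}\big)^\rho\le(2+\alpha)^\rho\le2+\alpha+6(\rho-1).$$
This gives $R\le\frac32S$. Therefore
$$(1+S)^2(1-R)\ \ge\ 1+2S(1-R)-R\ \ge\ 1+\tfrac32S-R\ \ge\ 1,$$
contrary to (13). All the bounds are now proved.

*Sharpness.* Let $U=u/\pi$ with probability $\pi\in(0,1]$, and $U=0$ otherwise. For $x\le u/\pi$, the $t$-th minimum in (4) equals $\alpha^tx$ with probability $(1-\pi)^t$ and vanishes otherwise. Thus
$$\gamma(x)=\frac{(1-\alpha)x}{1-\alpha+\alpha\pi}. \tag{14}$$
At $x=u$ we have $\gamma^0(u)=(1-\alpha)u$, while (14) tends to $u$ as $\pi\downarrow0$. So the upper constant in (1) is best possible.

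For $x\ge u^*$, the choice $\pi=u/x$ gives $\gamma(x)=x^2/(x+\alpha u^*)$. At $x=u^*$ this equals $\gamma^0(u^*)/(1+\alpha)$, so the lower constant is attained.

The right endpoint in (2) is attained by $U\equiv u$. Along mixtures of these last two laws, each term of (4) is a polynomial in the mixing weight, and the series converges uniformly. Hence every intermediate value occurs. $\Box$

## 9 Numerical examples

In both examples the criterion is average reward and all $C_i=1$.

**Poisson traffic.** Take the stochastic model of [2] with $\Lambda=\mu$ and exponential initial utilities of mean $1$. Then $Ee^{-sU}=(1+\alpha s)/(1+s)$. So $U=0$ with probability $\alpha$, and otherwise $U$ is a standard exponential variable $\xi$. This is the innovation law of [6], and $u^*=1$.

First passage transforms for exponential innovations are known to be explicit [5, 11]. In the present case, let
$$\Psi(z)=\sum_{k\ge0}\alpha^ke^{\alpha^kz}.$$
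Put $f(z)=(\Psi(z)-\Psi'(z))/\Psi(x)$ for $z<x$, and $f(z)=1$ for $z\ge x$. Integration gives $Ef(z+\xi)=\Psi(z)/\Psi(x)$ for $z\le x$. The identity $\Psi(z)=e^z+\alpha\Psi(\alpha z)$ then shows that $f$ satisfies (2). By contraction, (2) has only one bounded solution equal to $1$ on $[x,\infty)$, so $f=\phi_x$. Theorem 1 gives
$$\gamma(x)=x+1-\frac{\Psi(0)+\int_0^x\Psi}{\Psi(x)}.$$
For $\alpha=1/2$ the values are as follows. The deterministic formula is too low in the two smaller states and too high in the two larger ones.

| $x$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\gamma^0(x)$ | 0.125 | 0.25 | 1 | 2 |
| $\gamma(x)$ | 0.177 | 0.373 | 0.812 | 1.805 |

**A reversed priority.** Let source 1 have $\alpha_1=0.9$, with $U_1=1$ with probability $0.1$ and $U_1=0$ otherwise. Then $\gamma_1^0(1)=1$, whereas $\gamma_1(1)=1/1.9$ by (14). Let source 2 be deterministic, with $\alpha_2=0.01$ and $u_2=0.98$. On $[u_2,u_2^*]$ its index lies between $0.97$ and $0.99$. Take $M=0.1$.

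Ranking by $\gamma^0$ spends the whole budget on crawling source 1 at each arrival, and earns $0.1$ per period. The true index prefers source 2 to such a crawl. Indeed, crawling source 1 at every second arrival and source 2 once in $20$ periods uses the same budget and earns at least
$$0.05\big(1+\tfrac9{19}\big)+0.05\cdot0.98>0.122.$$

## 10 Conclusions and future works

For observed i.i.d. traffic with finite mean, the Whittle index of the crawling problem is the series (4), and it depends on more than the mean. For average reward, the closed form of [2] differs from it by at most $\alpha$ times the true index, and this bound is sharp on both sides.

Two questions remain open. For $x<u^*$ we have proved the uniform factor $1/(1+\alpha)$, but have not found the least possible index at each state. We have also not determined the sharp lower constant under discounting.
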